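# A Short Proof of the Hamming-to-Misclassification Bound for Pairwise Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of turning a fully observed similarity graph into a clustering. Pasteris, Vitale, Gentile and Herbster (2018) analyzed their Robust Greedy Clustering Algorithm with distance parameter $2/3$. Their bound says that, against any clustering with cluster sizes $d_1\le\dots\le d_k$, it misclassifies at most $\min_j\big(12\,\mathrm{HA}/d_j+\sum_{i<j}d_i\big)$ items, where HA is the Hamming error of the input graph. We prove this theorem, with 6 in place of 12, from one elementary lemma about pairs of items and one count. A separate argument shows that the best constant for this algorithm and parameter is 5. We also give a short potential-function proof of the same authors' online mistake bound for noise-free labels.

## 1. Introduction

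A method that learns from pairwise similarities typically returns a graph whose edges join the items believed to belong together. The natural error measure for this graph is the *Hamming error* HA, which counts wrongly labeled pairs. Applications such as entity resolution need a partition of the items instead, and judge it by the *misclassification error* ER, which counts misplaced items.

Pasteris et al. (2018, Theorem 4) connect the two measures through their Robust Greedy Clustering Algorithm (RGCA). This reduction is what turns their guarantees for similarity prediction into guarantees for clustering. Its proof runs through twelve lemmas and four definitions.

In this paper we give a short, self-contained proof for the same algorithm under the same hypotheses. The idea is to bound the Hamming errors of two items jointly. If RGCA puts together two items from different true clusters, then their errors add up to at least a third of the combined size of those clusters. We divide the claimed bound into one budget per item, and this inequality shows that every item can pay for the misclassifications charged to it.

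The argument also halves the leading constant. Two complements follow, neither of which is needed for the main proof. One determines the optimal constant. The other shortens the analysis of the online algorithm that Pasteris et al. use to produce the input of RGCA.

**Related work.** The only earlier proof of the reduction known to us is that of Pasteris et al. (2017, 2018). It calls an item anomalous when its neighborhood is far from its true cluster in Jaccard distance. It then follows the other items through chains of Jaccard triangle inequalities, builds maps from rounds to labels and back, and finally converts the number of anomalies into Hamming error.

We keep two ideas from that proof. Each true cluster is matched to the first output cluster that meets its reliable items, and the greedy rule is used to compare their sizes. Our pair inequality replaces the Jaccard triangle inequality, the auxiliary parameter with its constraints, and the final conversion.

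The new accounting also repairs a step. Lemmas 21 and 23 of Pasteris et al. (2018), combined as stated, give $2\sum_{i<j}d_i$ where their theorem has $\sum_{i<j}d_i$. We obtain the coefficient 1 that the theorem claims.

Bounding the intersection and symmetric difference of two neighborhoods by per-item errors is a known device in correlation clustering; see Davies et al. (2023) and especially Heidrich et al. (2023, Lemma 1). Our Lemma 4 is of this kind, with the cluster sizes and the threshold of RGCA brought in. Separating good from bad items appears already in Bansal et al. (2004), and greedy recovery from cluster cores is used by Makarychev et al. (2015). For the optimal constant we adapt the double counting behind the Plotkin and Johnson bounds of coding theory.

## 2. Preliminaries and Notation

Let $V=\{1,\dots,n\}$. A *clustering* $\mathcal D=\{D_1,\dots,D_k\}$ is a partition of $V$ into nonempty sets, indexed so that the sizes $d_i=|D_i|$ satisfy $d_1\le\dots\le d_k$. We write $D(v)$ for the cluster containing $v$. A *similarity graph* $(V,\mathcal P)$ is given by a symmetric relation $\mathcal P\subseteq V^2$, and we set $\Gamma(v)=\{v\}\cup\{w:(v,w)\in\mathcal P\}$.

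The Hamming error $\mathrm{HA}(\mathcal P,\mathcal D)$ is the number of ordered pairs on which $\mathcal P$ differs from the same-cluster relation of $\mathcal D$. The *error of item $v$* is $e(v)=|\Gamma(v)\triangle D(v)|$, where $\triangle$ denotes symmetric difference. Each $w\in\Gamma(v)\triangle D(v)$ gives such a pair $(v,w)$, so

$$\sum_{v\in V}e(v)\le \mathrm{HA}(\mathcal P,\mathcal D),\tag{1}$$

with equality if $\mathcal P$ contains the diagonal.

For clusterings $\mathcal C$ and $\mathcal D$, padded with empty sets to the same length, the misclassification error is

$$\mathrm{ER}(\mathcal C,\mathcal D)=\min_f\sum_{D\in\mathcal D}|D\setminus f(D)|,$$

where $f$ ranges over bijections from $\mathcal D$ to $\mathcal C$. Any map $f:\mathcal D\to\mathcal C\cup\{\emptyset\}$ that uses no nonempty cluster twice gives an upper bound on ER, because completing it to a bijection cannot increase the sum.

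The Jaccard distance of nonempty sets is $\mathrm{dist}(X,Y)=|X\triangle Y|/|X\cup Y|$. Directly from the definition,

$$\mathrm{dist}(X,Y)\le\tfrac13\iff |X\cap Y|\ge 2|X\triangle Y|\iff |X\cap Y|\ge\tfrac23|X\cup Y|.\tag{2}$$

### 2.1. Learning settings

In Section 3 the algorithm sees a whole similarity graph, on which we assume nothing, and its output is compared with an arbitrary clustering $\mathcal D$. In Section 4 pairs arrive one at a time, and the algorithm predicts "similar" or "dissimilar" before seeing the label determined by $\mathcal D$. In neither setting does the algorithm know $k$ or the cluster sizes.

## 3. From HA to ER

Algorithm 1 restates RGCA with distance parameter $a=2/3$, the value used in the theorem of Pasteris et al.

> **Algorithm 1.** RGCA with $a=2/3$ (Pasteris et al., 2018).
>
> **Input:** A similarity graph $(V,\mathcal P)$.
>
> 1. Form the graph $\mathcal Q$ on $V$ in which distinct $v,w$ are adjacent exactly when $\mathrm{dist}(\Gamma(v),\Gamma(w))\le1/3$.
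> 2. Set $A_1=V$. For $t=1,2,\dots$, as long as $A_t\neq\emptyset$:
>    - for $v\in A_t$, let $N_t(v)$ consist of $v$ and its $\mathcal Q$-neighbors in $A_t$;
>    - choose $\alpha_t\in A_t$ maximizing $|N_t(\alpha_t)|$, breaking ties arbitrarily;
>    - set $C_t=N_t(\alpha_t)$ and $A_{t+1}=A_t\setminus C_t$.
>
> **Output:** The clustering $\mathcal C=\{C_1,C_2,\dots\}$.

Our main result is the following. Proofs are collected in Appendix A.

**Theorem 1.** *Let $\mathcal C$ be the output of Algorithm 1 on any similarity graph $(V,\mathcal P)$. For every clustering $\mathcal D$ of $V$, with cluster sizes $d_1\le\dots\le d_k$,*

$$\mathrm{ER}(\mathcal C,\mathcal D)\le\min_{j=1,\dots,k}\left(\frac{6}{d_j}\,\mathrm{HA}(\mathcal P,\mathcal D)+\sum_{i=1}^{j-1}d_i\right).$$

Theorem 4 of Pasteris et al. (2018) is this statement with 12 in place of 6. Their lower bound (their Theorem 5) concerns optimality up to constant factors. For Algorithm 1 itself, a longer argument identifies the constant exactly.

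**Theorem 2.** *Theorem 1 remains true with 5 in place of 6. It is false with any constant smaller than 5, already for $k=1$.*

## 4. Online Similarity Prediction

To obtain a generalization bound, Pasteris et al. run RGCA on a predictor learned by their Online Pairwise Prediction Algorithm (OPPA). We restate it as Algorithm 2.

> **Algorithm 2.** OPPA (Pasteris et al., 2018).
>
> Maintain a partition of $V$ into blocks, each tagged $\emptyset$, $A$ or $B$. Start with singletons tagged $\emptyset$.
>
> If the two items presented share a block, predict "similar". Otherwise, look up the tags of their blocks, in either order, in the table. Update only after a mistake.

| Tags | Prediction | Update |
|---|---|---|
| $(\emptyset,\emptyset)$, $(\emptyset,A)$ | similar | advance both tags one step along $\emptyset\to A\to B$ |
| $(\emptyset,B)$, $(A,A)$, $(A,B)$ | dissimilar | merge the blocks, with tag $A$ |
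| $(B,B)$ | dissimilar | merge the blocks, with tag $B$ |

**Theorem 3** (Pasteris et al., 2018, Theorem 1)**.** *On any sequence of pairs labeled according to a clustering whose largest cluster has size $d_k$, Algorithm 2 makes at most $5(n-d_k)$ mistakes.*

The original proof is an amortized analysis of a table of eighteen cases. We express that amortization through a single potential function.

## 5. Conclusions and Further Research

The reduction from Hamming error to misclassification error follows from one lemma about pairs of items and a count of budgets. For RGCA with $a=2/3$, the same method extends to the optimal constant 5. We leave open whether another distance parameter, or another efficient algorithm, achieves a smaller constant.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

**Lemma 4.** *Let $v,w$ be distinct items, and put $s=e(v)+e(w)$.*

*(i) If $D(v)=D(w)$ and $3s\le|D(v)|$, then $v$ and $w$ are adjacent in $\mathcal Q$.*

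*(ii) If $D(v)\ne D(w)$ and $v,w$ lie in the same output cluster $C_t$, then $3s\ge|D(v)|+|D(w)|$.*

**Proof.** The sets $X=\Gamma(v)$ and $Z=\Gamma(w)$ arise from $D(v)$ and $D(w)$ by a total of $s$ insertions and deletions. Each of these changes the sizes of the intersection and of the symmetric difference by at most one.

(i) We have $|X\triangle Z|\le s$ and $|X\cap Z|\ge|D(v)|-s\ge2s$. Now apply (2).

(ii) Here $|X\cap Z|\le s$ and $|X\triangle Z|\ge|D(v)|+|D(w)|-s$, so it suffices to show $|X\triangle Z|\le2|X\cap Z|$. Put $Y=\Gamma(\alpha_t)$ and $\sigma=|X\cap Y|+|Y\cap Z|$. Both $X$ and $Z$ are within distance $1/3$ of $Y$. Thus (2) gives $\sigma\ge\frac43|Y|$ and $\sigma\ge2|X\triangle Y|+2|Y\triangle Z|\ge2|X\triangle Z|$, whence

$$|X\cap Z|\ \ge\ \sigma-|Y|\ \ge\ \sigma/4\ \ge\ |X\triangle Z|/2.\qquad\blacksquare$$

**Proof (Theorem 1).** Fix $j$, and put $d=d_j$ and $S=D_1\cup\dots\cup D_{j-1}$. Give each item the budget

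$$\beta(v)=\frac{6\,e(v)}{d}+\mathbf 1[v\in S].$$

By (1), it suffices to prove $\mathrm{ER}(\mathcal C,\mathcal D)\le\sum_v\beta(v)$.

Let $G=\{v:\beta(v)<1\}$. Every $v\in G$ satisfies $6e(v)<d\le|D(v)|$, so Lemma 4 has two consequences.

**(a)** For each $D\in\mathcal D$, the set $D\cap G$ is a clique of $\mathcal Q$.

**(b)** If $v\in G$ shares its output cluster with some $w\notin D(v)$, then $\beta(w)\ge2$. Indeed,
$$6e(w)\ge2|D(v)|+2|D(w)|-6e(v)>d+2|D(w)|,$$
and either $w\in S$ or $|D(w)|\ge d$.

Let $f(D)$ be the first output cluster that meets $D\cap G$, and let $f(D)=\emptyset$ if $D\cap G=\emptyset$. By (b), every item of $f(D)\setminus D$ has budget at least 2. In particular $f(D)\cap G\subseteq D$, so $f$ uses no nonempty cluster twice.

When a nonempty $f(D)$ was selected, the whole clique $D\cap G$ was still available. The greedy rule therefore gives $|f(D)|\ge|D\cap G|$, which also holds when $f(D)=\emptyset$. Hence

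$$|D\setminus f(D)|=|D|-|f(D)|+|f(D)\setminus D|\le|D\setminus G|+|f(D)\setminus D|.$$

The sets $f(D)$ are disjoint, so summing over $D$ yields

$$\mathrm{ER}(\mathcal C,\mathcal D)\le|\{v:\beta(v)\ge1\}|+|\{v:\beta(v)\ge2\}|\le\sum_{v\in V}\beta(v).\qquad\blacksquare$$

### A.2. Proof of Theorem 2

We use one more form of (2):

$$\mathrm{dist}(X,Y)\le\tfrac13\iff5|X\cap Y|\ge2|X|+2|Y|.\tag{3}$$

The next lemma takes over the role of (a).

**Lemma 5.** *If $D\in\mathcal D$ and $I\subseteq D$ is a nonempty independent set of $\mathcal Q$, then $\sum_{v\in I}e(v)\ge(|I|-1)|D|/5$.*

**Proof.** Put $r=|I|$ and $\lambda=(4r+1)/5$. For $x\in V$, let $n_x=|\{v\in I:x\in\Gamma(v)\}|$. By (3), distinct $v,w\in I$ satisfy $5|\Gamma(v)\cap\Gamma(w)|<2|\Gamma(v)|+2|\Gamma(w)|$. Summing over ordered pairs gives

$$5\sum_xn_x(n_x-1)\le4(r-1)\sum_xn_x,\qquad\text{that is,}\qquad\sum_xn_x(n_x-\lambda)\le0.$$

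Bound $n_x(n_x-\lambda)$ from below by $\lambda(n_x-\lambda)$ for $x\in D$, and by $-\lambda n_x$ for $x\notin D$. This gives $\sum_{x\in D}n_x-\sum_{x\notin D}n_x\le\lambda|D|$. Therefore

$$\sum_{v\in I}e(v)=\sum_{x\in D}(r-n_x)+\sum_{x\notin D}n_x\ge(r-\lambda)|D|=\frac{r-1}{5}\,|D|.\qquad\blacksquare$$

**Proof (Theorem 2).** *Upper bound.* Define $d,S,\beta,G,f$ as in Section A.1, with 5 in place of 6.

We first check that (b) still holds. Let $v,w$ be as in (b), so that $e(v)<d/5$ and $|D(v)|\ge d$. If $w\notin S$, Lemma 4(ii) gives $e(w)>2d/3-d/5>2d/5$, and so $\beta(w)\ge2$. If $w\in S$, take $X,Y,Z$ as in the proof of that lemma. By (2) and (3),

$$|X\cap Z|\ge|X\cap Y|-|Y\setminus Z|\ge\tfrac25(|X|+|Y|)-\tfrac13|Y|\ge\tfrac25|X|.$$

Every element of $X\cap Z$ lies in $X\setminus D(v)$ or in $Z\setminus D(w)$. Hence

$$e(v)+e(w)\ge|D(v)\setminus X|+\tfrac25|X|\ge\tfrac25d.$$

Thus $e(w)>d/5$, and again $\beta(w)\ge2$. As before, $f$ uses no nonempty cluster twice, and the items of $f(D)\setminus D$ have budget at least 2.

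Now suppose $D\cap G\neq\emptyset$, so that $|D|\ge d$. By the greedy rule, the subgraph of $\mathcal Q$ induced by $D\cap G$ has maximum degree less than $|f(D)|$. Coloring its vertices one at a time splits it into at most $|f(D)|$ nonempty independent sets. Applying Lemma 5 to each gives

$$|D\cap G|-|f(D)|\le\sum_{v\in D\cap G}\beta(v).$$

This also holds when $D\cap G=\emptyset$. Consequently,

$$|D\setminus f(D)|\le\sum_{v\in D\cap G}\beta(v)+|D\setminus G|+|f(D)\setminus D|.$$

Summed over $D$, the first term gives $\sum_{v\in G}\beta(v)$ and the other two give at most $\sum_{v\notin G}\beta(v)$. The bound follows from (1).

*Lower bound.* For $m\ge2$, take $V=\{1,\dots,6\}\times\{1,\dots,m\}$ and $\mathcal D=\{V\}$. Declare two items similar if they are equal or differ in both coordinates. Every item has $|\Gamma(v)|=5m-4$ and $e(v)=m+4$, so $\mathrm{HA}(\mathcal P,\mathcal D)/d_1=m+4$.

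Let $v,w$ have different first coordinates. Then $|\Gamma(v)\cap\Gamma(w)|$ equals $4m-4$ if their second coordinates agree, and $4m-6$ otherwise. By (3), adjacency in $\mathcal Q$ would require at least $4m-16/5$. So the first coordinate is constant on every output cluster, and $\mathrm{ER}(\mathcal C,\mathcal D)\ge5m$. Since $5m/(m+4)\to5$, no constant below 5 is valid. $\blacksquare$

### A.3. Proof of Theorem 3

**Proof.** Blocks merge only after the label "similar". Hence each block lies within one true cluster, and predictions inside a block are correct. Assign weights to blocks as follows.

| Tag | $\emptyset$ | $A$ | $B$ |
|---|---|---|---|
| Block inside $D_k$ | 0 | 1 | 2 |
| Block outside $D_k$ | 5 | 3 | 1 |

The total weight starts at $5(n-d_k)$ and is never negative. We show that each mistake lowers it by at least one.

After a wrong "similar", both tags advance, and at most one of the two blocks is inside $D_k$. An inside block gains 1, while an outside block loses 2.

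After a wrong "dissimilar", two blocks of the same true cluster merge. If their tags are $(\emptyset,B)$, their combined weight falls from 2 to 1 or from 6 to 3. Otherwise, the merged block has the weight of one of the two, and the weight of the other, which is at least 1, disappears. $\blacksquare$
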